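# Solving sparse Markov decision processes in nearly quadratic time with policy evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider explicitly given Markov decision processes (MDPs) with $n$ states, $m$ state-action pairs, $N$ nonzero transition probabilities, rewards in $[0,1]$ and discount factor $\lambda$. We give a randomized algorithm that finds an $\epsilon$-optimal policy with $\tilde O(Nm^{3/4}n^{1/4})$ arithmetic operations and $\tilde O(N)$ memory. The horizon $1/(1-\lambda)$, the accuracy and the failure probability enter only through polylogarithmic factors. For sparse MDPs, where $N=\tilde O(n)$, this is $\tilde O(n^2)$ operations. To our knowledge, it is the first bound for general sparse MDPs that is polylogarithmic in the horizon and below the known cost of matrix multiplication.

The result rests on a spectral property of policy evaluation. Suitably normalized, the operator that gives the advantages of a fully mixed policy has its $j$-th singular value between $1$ and $\sqrt{12mn}/j$, for every MDP and every discount factor. The same property lets the Conic Blackwell Algorithm$^+$ (CBA$^+$), restarted on a fixed schedule, solve any such MDP with $O\big(m^{3/2}n\log\frac{m}{(1-\lambda)\epsilon}\big)$ exact policy evaluations and no step size to tune.

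## 1 Introduction

This paper is about the saddle-point problem that describes a discounted *Markov decision process* (MDP):

$$
\min_{v\in\mathbb R^n}\ \max_{\mu\in\Delta(m)}\ \frac{1-\lambda}{n}\sum_{s}v_s+\sum_{s,a}\mu_{sa}\big(r_{sa}+\lambda\langle P_{sa},v\rangle-v_s\big). \tag{1}
$$

There are $n\ge2$ states and $m$ state-action pairs, and $\Delta(m)$ is the probability simplex. The rewards $r_{sa}$ lie in $[0,1]$, the transition distributions $P_{sa}$ have $N$ nonzero entries in total, and $\lambda\in(0,1)$. All of these data are known. We are mainly interested in *sparse* instances, where $N$ is at most $n$ times a power of $\log n$. Queueing and navigation models, with a few actions per state and a few outcomes per action, are typical examples.

**The cost of a long horizon.** Algorithms for (1) fall into two families. The first has cheap iterations, but its guarantees are polynomial in the horizon $1/(1-\lambda)$. It includes value iteration [Put94], policy iteration [Ye11] and policy gradient methods [AKLM21]. When $\lambda$ is close enough to one, policy iteration can take exponentially many iterations [Fea10, HDJ12].

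The second family consists of interior-point methods [Ye05, LS15, CLS19, BLL+21]. They depend only polylogarithmically on the horizon. However, the fastest of them maintain dense matrices, and their running times on sparse MDPs are at least $n^\omega$, where $\omega$ is the exponent of matrix multiplication.

A *single* policy can be evaluated in nearly linear time, with polylogarithmic dependence on the horizon [CKP+16, CKK+18]. This raises the question of how many such evaluations, combined with nearly linear work, are needed to find a good policy when the horizon is long.

**Blackwell approachability.** Grand-Clément and Kroer [GK22] introduced CBA$^+$, a regret minimizer that is derived from Blackwell approachability [Bla56, ABH11] and has no step size. They applied it to (1) and observed that it outperforms tuned first-order methods. They confine $v$ to a ball of radius proportional to $\sqrt n/(1-\lambda)$, so their guarantee belongs to the first family. Later work has taken the conic approach to treeplexes [CGK24] and non-Euclidean norms [GKO26], and has accelerated scale-invariant regret matching in games [ZAS25].

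We show that the polynomial dependence on the horizon comes from the coordinates in which (1) is written. If changes of $\mu$ are measured relative to the current policy, and policy evaluation is used to enforce the constraints, then the problem handed to the first-order method is well conditioned uniformly in $\lambda$. Moreover, most of the remaining ill-conditioning lies in a few directions.

### 1.1 Our Contributions

Let $\epsilon\in(0,1)$ be the accuracy and $\delta\in(0,1)$ the failure probability. The notation $\tilde O$ hides fixed powers of $\log\Psi$, where

$$\Psi=\frac{N}{(1-\lambda)\epsilon\delta}.$$

- *A spectral bound without the discount factor.* To each policy that plays every action with positive probability we attach a matrix $Z$, which can be applied with one policy evaluation. We prove that $1\le\sigma_j(Z)\le\sqrt{12mn}/j$ for all $j$ (Theorem 3.2). No assumption is made on mixing or connectivity. For $m=2n$ the upper bound is tight up to a constant.

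- *Policy optimization with CBA$^+$.* We give a deterministic algorithm that runs CBA$^+$ on a Euclidean ball along a fixed schedule of rewards. It finds an $\epsilon$-optimal policy with $O\big(m^{3/2}n\log\frac{m}{(1-\lambda)\epsilon}\big)$ exact policy evaluations (Theorem 3.5). For rational data, polynomially many evaluations give an exactly optimal policy (Corollary 3.7).

- *Nearly quadratic time for sparse MDPs.* Our main result replaces CBA$^+$ by an inner solver that exploits the decay of the singular values. With probability $1-\delta$, it finds an $\epsilon$-optimal policy with $\tilde O(m^{3/4}n^{1/4})$ approximate evaluations, $\tilde O(Nm^{3/4}n^{1/4})$ arithmetic operations and $\tilde O(N)$ memory (Theorem 4.1). With a bounded number of actions per state this is $\tilde O(Nn)$ operations. The bound extends to average-reward MDPs that have a constant optimal gain and a known bound on the span of the bias (Corollary 4.6).

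The table compares our bound with the best ones that we know for general transitions.

| Method | Operations | Sparse MDPs |
|---|---|---|
| Value iteration [Put94] | $\tilde O(N/(1-\lambda))$ | $\tilde O(n/(1-\lambda))$ |
| Variance reduction [JKSW24] | $\tilde O(N+m/(1-\lambda)^2)$ | $\tilde O(n/(1-\lambda)^2)$ |
| Interior point [LS15] | $\tilde O(N\sqrt n+n^{2.5})$ | $\tilde O(n^{2.5})$ |
| Interior point [BLL+21] | $\tilde O(mn+n^{2.5})$ | $\tilde O(n^{2.5})$ |
| Interior point [CLS19, JSWZ21] | at least $m^\omega+m^{2+1/18}$ | at least $n^\omega+n^{2+1/18}$ |
| **Theorem 4.1** | $\tilde O(Nm^{3/4}n^{1/4})$ | $\tilde O(n^2)$ |

For sparse MDPs we gain a polynomial factor over every other row when $1/(1-\lambda)\ge n^{1+c}$ for some constant $c>0$ and $\log\Psi=n^{o(1)}$. This would remain true if $\omega=2$, and we do not use fast matrix multiplication. For short horizons or dense instances, the earlier bounds are better. For *deterministic* transitions, $O(mn)$ time was already known [MTZ10].

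Several of our tools come from earlier work.

- The outer loop is the short-step logarithmic barrier method [Ren88, NN94]. Daitch and Spielman [DS08] combined such methods with Laplacian solvers for flow problems, whose constraint matrices have two nonzeros per variable. Stochastic transitions destroy that structure.
- Preconditioning by a basis, which here would be a deterministic policy, is analyzed in [MOT04] through a condition measure of the constraint matrix. We precondition by the current randomized policy.
- The bound on $\sigma_1(Z)$ is in the spirit of entrywise perturbation theory for Markov chains [OC93]. Stopping a random walk at random terminals is a device from dynamic graph algorithms [DGGP19].
- Sketched preconditioners for matrices with few large singular values are developed in [ACW17, DMY25].

The new ingredient is Theorem 3.2, which shows that the Newton systems of every MDP have this kind of spectrum.

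## 2 Policy evaluation and Blackwell approachability

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. Quotients and logarithms of vectors are also entrywise. Square roots count as arithmetic operations.

**Policies and occupancy measures.** State $s$ has $A_s\ge1$ actions, so that $n\le m=\sum_sA_s\le N$. Let $P\in\mathbb R^{m\times n}$ have rows $P_{sa}$. Let $E\in\{0,1\}^{m\times n}$ have a single one in row $(s,a)$, in column $s$.

A policy is a vector $\pi\in\mathbb R^m_+$ with $E^\top\pi=\mathbf 1$. It is *positive* if all its entries are. Its transition matrix and value are

$$P_\pi=E^\top\operatorname{diag}(\pi)P,\qquad V^\pi=(I-\lambda P_\pi)^{-1}E^\top(\pi\circ r).$$

It is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon$, where $V^*$ is the optimal value. An *evaluation* of $\pi$ is the solution of one linear system whose matrix is $I-\lambda P_\pi$ or its transpose.

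The state occupancy $d$ and the occupancy measure $\mu$ of $\pi$ are

$$d=\frac{1-\lambda}{n}(I-\lambda P_\pi^\top)^{-1}\mathbf 1,\qquad \mu_{sa}=d_s\pi_{sa}.$$

We use the following standard facts [Put94]. The map $\pi\mapsto\mu$ takes values in

$$\mathcal M=\Big\{\mu\ge0:\ (E-\lambda P)^\top\mu=\tfrac{1-\lambda}{n}\mathbf 1\Big\}\subseteq\Delta(m),$$

and it is a bijection from the positive policies onto the positive elements of $\mathcal M$. Also,

$$d_s\ge\frac{1-\lambda}{n},\qquad \langle r,\mu\rangle=\frac{1-\lambda}{n}\sum_sV^\pi_s. \tag{2}$$

**CBA$^+$ on the unit ball.** Let $\mathcal C=\{(\tilde u,\hat u)\in\mathbb R\times\mathbb R^m:\|\hat u\|\le\tilde u\}$ and $u_0=0$. At iteration $i$, CBA$^+$ plays $x_i=\hat u_{i-1}/\tilde u_{i-1}$, or $x_i=0$ if $u_{i-1}=0$. It then receives a loss $f_i\in\mathbb R^m$ and sets

$$u_i=\operatorname{Proj}_{\mathcal C}\big(u_{i-1}+(\langle f_i,x_i\rangle,-f_i)\big).$$

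The projection has a closed form that costs $O(m)$ operations [GK22]. The analysis in [GK22] gives the following bound, whose proof we recall in Appendix A.

**Lemma 2.1.** *For all losses $f_1,\dots,f_T$ and all $x$ with $\|x\|\le1$,*

$$\sum_{i=1}^T\langle f_i,x_i-x\rangle\le2\Big(\sum_{i=1}^T\|f_i\|^2\Big)^{1/2}.$$

## 3 Conic Blackwell policy optimization

### 3.1 Our algorithm

Fix a positive policy $\pi$ with occupancies $d$ and $\mu$. Define

$$B=\operatorname{diag}(\mu)(E-\lambda P),\qquad L=E^\top B=\operatorname{diag}(d)(I-\lambda P_\pi),\qquad R=BL^{-1}.$$

With $W=\operatorname{diag}(\sqrt{A_1},\dots,\sqrt{A_n})$, define also

$$Z=RW,\qquad G=I-RE^\top,\qquad \mathcal T=\ker B^\top.$$

The subspace $\mathcal T$ consists of the relative changes of $\mu$ that preserve the equations of $\mathcal M$. The matrix $G$ computes advantages. Indeed, the value of $\pi$ for a reward vector $b$ is $V=L^{-1}E^\top(\mu\circ b)$, and therefore

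$$G(\mu\circ b)=\mu\circ(b+\lambda PV-EV).$$

Once $d$ is known, a product with $Z$, $G$ or either transpose costs one evaluation and $O(N)$ operations.

For $\|\xi\|_\infty<1$, let $\pi\oplus\xi$ be the policy obtained by normalizing $\pi\circ(\mathbf 1+\xi)$ at each state. The next lemma is proved in Appendix A.

**Lemma 3.1.**

1. *We have $Z^\top Z\succeq I$ and $\|G\|\le1+\|Z\|$.*
2. *The matrix $G$ vanishes on $\mathcal T^\perp=\operatorname{range}(Z)$. The matrix $G^\top$ maps into $\mathcal T$, is the identity on $\mathcal T$, and vanishes on $\operatorname{range}(E)$.*
3. *If $\xi\in\mathcal T$ and $\|\xi\|_\infty<1$, then $\pi\oplus\xi$ has occupancy measure $\mu\circ(\mathbf 1+\xi)$.*

The algorithm tracks the maximizer of $\langle\rho,\mu\rangle+\sum_{s,a}\log\mu_{sa}$ over $\mathcal M$ while the reward vector $\rho$ changes slowly. In relative coordinates, the gradient of this function, its Newton step and the length of that step are

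$$g=\mathbf 1+\mu\circ\rho,\qquad \xi^*=\operatorname{Proj}_{\mathcal T}(g),\qquad \nu(\pi,\rho)=\|\xi^*\|=\min_v\|g-Bv\|. \tag{3}$$

**The schedule.** Let $\alpha=1/(10\sqrt m)$. Given $\rho_0$ with $\|\rho_0\|_\infty\le2mn/(1-\lambda)$, we generate $\rho_1,\dots,\rho_J$ as follows.

1. Multiply by $1-\alpha$ repeatedly, until the sup norm is at most $1/20$.
2. Let the next vector be $r/20$.
3. Multiply by $1+\alpha$ repeatedly, until reaching $\rho_J=tr$ with $t\ge2mn/((1-\lambda)\epsilon)$.

By construction,

$$J=O\Big(\sqrt m\,\log\frac{m}{(1-\lambda)\epsilon}\Big),\qquad \max_j\|\rho_j\|_\infty\le\frac{3mn}{(1-\lambda)\epsilon}. \tag{4}$$

> **Algorithm 1: Conic Blackwell policy optimization**
>
> **Initialization.** Let $\pi_0$ be the uniform policy and $\mu_0$ its occupancy measure. Start the schedule from $\rho_0=-\mathbf 1/\mu_0$. Let $T=14400\,mn$.
>
> **For** $j=0,\dots,J-1$:
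>
> 1. Let $G$ and $g$ be associated with $(\pi_j,\rho_j)$.
> 2. Run a new copy of CBA$^+$ for $T$ iterations, with losses $f_i=G(G^\top x_i-g)$.
> 3. Set $\xi=\frac1T\sum_{i=1}^TG^\top x_i$ and $\pi_{j+1}=\pi_j\oplus\xi$.
>
> **Return** $\pi_J$.

By (2), this choice of $\rho_0$ satisfies $\|\rho_0\|_\infty\le mn/(1-\lambda)$. The constants $\alpha$ and $T$ depend only on the dimensions, and we have not optimized them.

### 3.2 Spectral bounds for policy evaluation

The norm of $L^{-1}$ is unbounded as $\lambda\to1$. The next theorem shows that multiplication by $B$ cancels this growth. Singular values are listed in decreasing order.

**Theorem 3.2.** *For every MDP, every $\lambda\in(0,1)$, every positive policy and every integer $k\ge0$,*

$$\sum_{j>k}\sigma_j(Z)^2\le\frac{3mn}{k+1}. \tag{5}$$

*Moreover, $1\le\sigma_j(Z)\le\sqrt{12mn}/j$ for $j=1,\dots,n$, and $\|G\|\le3\sqrt{mn}$.*

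The proof uses two Markov chains. The *forward chain* has transition matrix $Q=\lambda P_\pi$. The *backward chain* has transition matrix

$$\hat Q(u,w)=\frac{d_wQ(w,u)}{d_u}.$$

The row sums of both matrices are less than one. For $\hat Q$, this follows from $d_u=(1-\lambda)/n+\sum_wd_wQ(w,u)$. Each chain is killed with the missing probability. Note that

$$L=\operatorname{diag}(d)(I-Q),\qquad L^\top=\operatorname{diag}(d)(I-\hat Q). \tag{6}$$

We write $R_s$ for column $s$ of $R$. The following lemma controls this column by a number of *distinct* visited states. Repeated visits cost nothing, which is why the horizon disappears.

**Lemma 3.3.** *Let $K$ be a set of states and let $s\notin K$. Start the backward chain at $s$, and stop it when it enters $K$ or is killed. Let $X$ be the number of distinct states visited, including the last one. Then*

$$\operatorname{dist}\big(R_s,\operatorname{span}\{R_u:u\in K\}\big)^2\le2\,\mathbb E[X].$$

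*Proof.* Let $F$ be the complement of $K$. Let $\Gamma$ be the inverse of the principal submatrix $L_{FF}$, extended by zeros to an $n\times n$ matrix. By (6) and the Neumann series, for $u,w\in F$:

- $d_u\Gamma(w,u)$ is the expected number of visits to $u$ by the forward chain started at $w$, before it enters $K$;
- $d_u\Gamma(u,w)$ is the same quantity for the backward chain started at $w$.

Let $v=\Gamma(\cdot,s)\ge0$. On $F$, the vector $Lv$ is the indicator of $s$. Hence

$$Bv=RLv=R_s+\sum_{u\in K}(Lv)_uR_u,$$

and it suffices to bound $\|Bv\|^2$.

Let $q_u$ be the probability that the stopped backward chain visits $u$. Since $\sum_uq_u=\mathbb E[X]$, we only need to show that

$$\sum_a(Bv)_{ua}^2\le2q_u\qquad\text{for every state }u. \tag{7}$$

*Case 1: $u\in F$.* Let $h=\Gamma(\cdot,u)/\Gamma(u,u)$. By the strong Markov property, $h_w$ is the probability that the forward chain started at $w$ visits $u$ before entering $K$. In particular $0\le h\le1$ and $h_u=1$. The same argument for the backward chain gives

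$$q_u=\frac{\Gamma(u,s)}{\Gamma(u,u)}=\frac{v_u}{\Gamma(u,u)}.$$

Count only those visits of the forward chain to $s$ that occur from its first visit to $u$ onward. This gives $v_w\ge h_wv_u$ for all $w$. Therefore, for each action $a$,

$$(Bv)_{ua}=\mu_{ua}\big(v_u-\lambda\langle P_{ua},v\rangle\big)\le v_u\,\mu_{ua}\big(1-\lambda\langle P_{ua},h\rangle\big)=v_u(Bh)_{ua}.$$

The right-hand side is nonnegative. Its sum over $a$ is $v_u(Lh)_u=v_u/\Gamma(u,u)=q_u$. So the positive parts of the numbers $(Bv)_{ua}$ sum to at most $q_u$.

Since $\sum_a(Bv)_{ua}=(Lv)_u\ge0$, their negative parts also sum to at most $q_u$. The sum of their squares is thus at most $2q_u^2\le2q_u$.

*Case 2: $u\in K$.* Here $v_u=0$, so $(Bv)_{ua}\le0$ for all $a$. Consequently

$$\sum_a|(Bv)_{ua}|=\sum_{w\in F}d_uQ(u,w)\Gamma(w,s)=\sum_{w\in F}d_w\Gamma(w,s)\,\hat Q(w,u).$$

The last sum is the probability that the backward chain started at $s$ first enters $K$ at $u$, which is $q_u$. This proves (7). $\square$

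With this lemma, the theorem follows by choosing $K$ at random.

*Proof of Theorem 3.2.* Inequality (5) is trivial for $k\ge n$. For $k<n$, let $K$ be a uniformly random set of $k$ states.

Fix a state $s$. Run the backward chain from $s$ until it is killed, independently of $K$. List the states in the order of their first visit, and append the unvisited states in a fixed order. When $s\notin K$, the variable $X$ of Lemma 3.3 is at most the position of the first element of $K$ in this list. We take this position to be $n+1$ if $k=0$. For every list, its expectation over $K$ is $(n+1)/(k+1)$. When $s\in K$, the distance in Lemma 3.3 is zero.

Column $s$ of $Z$ is $Z_s=\sqrt{A_s}R_s$. Since $\sum_sA_s=m$ and $n\ge2$, we obtain

$$\mathbb E_K\sum_s\operatorname{dist}\big(Z_s,\operatorname{span}\{R_u:u\in K\}\big)^2\le\frac{2m(n+1)}{k+1}\le\frac{3mn}{k+1}.$$

Thus some matrix of rank at most $k$ is within squared Frobenius distance $3mn/(k+1)$ of $Z$. The Eckart–Young theorem gives (5).

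Taking $k=\lfloor j/2\rfloor$ in (5) yields

$$\sigma_j(Z)^2\le\frac{3mn}{(k+1)(j-k)}\le\frac{12mn}{j^2}.$$

The lower bound on $\sigma_j(Z)$ is Statement 1 of Lemma 3.1. That statement and (5) with $k=0$ also give $\|G\|\le1+\sqrt{3mn}\le3\sqrt{mn}$. $\square$

**Remark 3.4.** The decay in Theorem 3.2 cannot be improved. Place the states on a path, with actions "left" and "right", where an attempt to leave the path has no effect. Then $m=2n$, and the uniform policy has $\mu_{sa}=1/(2n)$.

For $c\perp\mathbf 1$ and $s<n$, the entry $(Rc)_{s,\mathrm{right}}$ tends to $c_1+\dots+c_s$ as $\lambda\to1$. This limiting map inverts the incidence matrix of the path, whose $j$-th smallest nonzero singular value is $\Theta(j/n)$. Hence $\sigma_j(Z)=\Omega(\sqrt{mn}/j)$ for all $j<n$ when $\lambda$ is close enough to one.

### 3.3 Convergence bounds for Markov decision processes

**Theorem 3.5.** *With exact evaluations, Algorithm 1 returns an $\epsilon$-optimal policy. It uses*

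$$O\Big(m^{3/2}n\,\log\frac{m}{(1-\lambda)\epsilon}\Big)$$

*evaluations, and $O(N)$ further operations per evaluation.*

Call a positive policy $\pi'$, with occupancy measure $\mu'$, an *accurate step* from $(\pi,\rho)$ if

$$\|\mu'/\mu-\mathbf 1-\xi^*\|\le1/20.$$

The next lemma is the usual path-following argument. Its proof is in Appendix B.

**Lemma 3.6.** *Suppose that $\nu(\pi_0,\rho_0)\le1/4$. Suppose also that, for $j<J$, the policy $\pi_{j+1}$ is an accurate step from $(\pi_j,\rho_j)$ whenever $\nu(\pi_j,\rho_j)\le1/4$. Then $\nu(\pi_j,\rho_j)\le1/4$ for all $j\le J$, and $\pi_J$ is $\epsilon$-optimal.*

*Proof of Theorem 3.5.* Initially $g=0$, so $\nu(\pi_0,\rho_0)=0$. Consider an outer iteration with $\|\xi^*\|\le1/4$, and let $w_i=G^\top x_i-\xi^*$.

We have $\xi^*\in\mathcal T$ and $g-\xi^*\in\mathcal T^\perp$. Statement 2 of Lemma 3.1 therefore gives $w_i=G^\top(x_i-\xi^*)$ and $f_i=Gw_i$. Applying Lemma 2.1 with $x=\xi^*$,

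$$\sum_{i=1}^T\|w_i\|^2=\sum_{i=1}^T\langle f_i,x_i-\xi^*\rangle\le2\|G\|\Big(\sum_{i=1}^T\|w_i\|^2\Big)^{1/2}.$$

By Theorem 3.2, $\sum_i\|w_i\|^2\le4\|G\|^2\le36mn$. By convexity,

$$\|\xi-\xi^*\|^2\le36mn/T=1/400.$$

In particular $\|\xi\|_\infty<1$. Since $\xi\in\mathcal T$, Statement 3 of Lemma 3.1 shows that $\pi_j\oplus\xi$ is an accurate step. Lemma 3.6 now gives $\epsilon$-optimality. Each outer iteration uses $O(T)$ evaluations, and (4) bounds the number of outer iterations. $\square$

**Corollary 3.7.** *If $P$, $r$ and $\lambda$ are rational, then Algorithm 1 with a suitable $\epsilon$, followed by one greedy improvement, finds an optimal deterministic policy. The number of exact evaluations is polynomial in the encoding length of the MDP.*

*Proof.* The gap of a pair $(s,a)$ is $V^*_s-r_{sa}-\lambda\langle P_{sa},V^*\rangle\ge0$. A policy that uses only pairs with zero gap is optimal. By Cramer's rule, every positive gap exceeds $2^{-p}$, where $p$ is a fixed polynomial in the encoding length.

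Take $\epsilon=2^{-p}$. Replacing $V^*$ by $V^{\pi_J}$ lowers each action value by an amount in $[0,\epsilon]$. Hence every action that is greedy for $V^{\pi_J}$ has gap at most $\epsilon$, and so has zero gap. $\square$

## 4 Efficient implementation

Algorithm 1 uses only the bound on the largest singular value of $Z$. We now keep its outer loop and replace the inner loop by one that uses all of (5). We also account for the cost and the errors of the evaluations.

**Theorem 4.1.** *There is a randomized algorithm that, given an MDP with rewards in $[0,1]$ and given $\epsilon,\delta\in(0,1)$, returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $\tilde O(m^{3/4}n^{1/4})$ approximate evaluations. In total it uses $\tilde O(Nm^{3/4}n^{1/4})$ arithmetic operations and $\tilde O(N)$ memory.*

For the evaluations we rely on the nearly linear time solver for row or column diagonally dominant systems. It is obtained from the Eulerian Laplacian solver of [CKK+18] and the reductions of [CKP+16]. We need the following special case.

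**Theorem 4.2 ([CKP+16, CKK+18]).** *Let $P'$ be a stochastic matrix with at most $N$ nonzeros, let $b$ be a vector, and let $\eta,\delta'\in(0,1)$. With probability at least $1-\delta'$, one can compute a vector within $\eta\|b\|$ of $(I-\lambda P')^{-1}b$ using $N\log^{O(1)}\big(N/((1-\lambda)\eta\delta')\big)$ operations. The same holds for the transposed system.*

In the rest of this section,

$$k=\lceil(mn)^{1/4}\rceil,\qquad H=Z^\top Z.$$

Since $\mathcal T^\perp=\operatorname{range}(Z)$, the Newton step is

$$\xi^*=g-Zx^*,\qquad x^*=H^{-1}Z^\top g. \tag{8}$$

We solve this system in $\tilde O(k)$ iterations, after removing its largest eigenvalues with a preconditioner. Propositions 4.3 and 4.4 are proved in Appendix C.

### 4.1 Removing the large singular values

Let $m'\in[m,2m)$ be a power of two. Let $S\in\mathbb R^{\ell\times m}$ be the subsampled randomized Hadamard transform. It pads a vector with zeros to length $m'$, multiplies the entries by independent uniform signs, and applies the orthonormal Walsh–Hadamard transform. It then keeps $\ell$ independent uniformly chosen coordinates, scaled by $\sqrt{m'/\ell}$. A product with $S$ or $S^\top$ costs $O(m\log m+\ell)$ operations.

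Our preconditioner is

$$M=Z^\top S^\top SZ+k^2I.$$

**Proposition 4.3.** *Let $\delta'\in(0,1)$, $\beta=\log(8mn/\delta')$ and $\ell\ge80k\beta^2$. With probability at least $1-\delta'$,*

$$\tfrac12H\preceq M\preceq3k^2H.$$

The dense $\ell\times n$ matrix $SZ$ is too large to multiply by at every iteration, so we never form it. By the Woodbury identity,

$$M^{-1}=k^{-2}\big(I-Z^\top S^\top C^{-1}SZ\big),\qquad C=k^2I+SZZ^\top S^\top. \tag{9}$$

Only the $\ell\times\ell$ matrix $C$ and its inverse are stored. With $\ell=\tilde O(k)$, they have $\tilde O(\sqrt{mn})\le\tilde O(N)$ entries.

### 4.2 Computing the Newton step

Let $\gamma=(4k-1)/(4k+1)$ and $\tau=(1+\gamma)^2/4$. Starting from $x_0=x_{-1}=0$, we run the preconditioned heavy-ball iteration [Pol64]

$$x_{i+1}=x_i+\gamma^2(x_i-x_{i-1})+\tau M^{-1}Z^\top(g-Zx_i). \tag{10}$$

This recurrence amplifies errors by only a polynomial factor, so the accuracy provided by Theorem 4.2 is enough.

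**Proposition 4.4.** *Fix a constant $c>0$. Let $\pi$ be a positive policy and let $\|\rho\|_\infty\le3mn/((1-\lambda)\epsilon)$. With probability at least $1-\Psi^{-c}$, one can compute $\xi$ such that*

$$\|\xi-\xi^*\|\le\frac{1}{300\sqrt{mn}}. \tag{11}$$

*The computation uses $\tilde O(k)$ approximate evaluations, $\tilde O(kN)$ operations in total, and $\tilde O(N)$ memory.*

### 4.3 Updating the policy

The vector $\xi$ in (11) need not lie in $\mathcal T$. Infeasibility cannot accumulate, however, because the iterate that we store is a policy, and its true occupancy measure always belongs to $\mathcal M$.

**Proposition 4.5.** *If $\nu(\pi,\rho)\le1/4$ and $\xi$ satisfies (11), then $\pi\oplus\xi$ is an accurate step from $(\pi,\rho)$.*

*Proof.* For $z\in\mathbb R^m$, let $\mu(z)$ be the occupancy measure of the policy that is proportional to $\exp(z)$ at each state. Then $\log\mu(z)-z\in\operatorname{range}(E)$. So the derivative of $\log\mu(z)$ in a direction $x$ has the form $x+Ey$.

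Differentiating the equations of $\mathcal M$ shows that this derivative lies in the subspace $\mathcal T$ of the policy at $z$. By Statement 2 of Lemma 3.1, it equals $G^\top(x+Ey)=G^\top x$, with $G$ also taken at that policy. By Theorem 3.2, the map $z\mapsto\log\mu(z)$ is $3\sqrt{mn}$-Lipschitz.

The entries of $\mathbf 1+\xi$ and $\mathbf 1+\xi^*$ are at least $1/2$, so

$$\|\log(\mathbf 1+\xi)-\log(\mathbf 1+\xi^*)\|\le2\|\xi-\xi^*\|.$$

The policy $\pi\oplus\xi^*$ has occupancy measure $\mu\circ(\mathbf 1+\xi^*)$. Hence that of $\pi\oplus\xi$ is $\mu'=\mu\circ(\mathbf 1+\xi^*)\circ\exp(w)$ for some $w$ with $\|w\|\le1/50$. It follows that

$$\|\mu'/\mu-\mathbf 1-\xi^*\|\le\tfrac54\|\exp(w)-\mathbf 1\|\le\tfrac52\|w\|\le\tfrac1{20}.\qquad\square$$

*Proof of Theorem 4.1.* Let $\pi_0$ be the uniform policy. The entries of $\mu_0$ are at least $(1-\lambda)/(mn)$. One approximate evaluation therefore gives a positive vector $\tilde\mu_0$ with $\|\mathbf 1-\mu_0/\tilde\mu_0\|\le1/4$, with probability at least $1-\delta/2$. Start the schedule from $\rho_0=-\mathbf 1/\tilde\mu_0$. Then $\|\rho_0\|_\infty\le2mn/(1-\lambda)$ and $\nu(\pi_0,\rho_0)\le1/4$.

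For $j=0,\dots,J-1$, compute $\xi$ by Proposition 4.4 with fresh randomness, and set $\pi_{j+1}=\pi_j\oplus\xi$. Since $J\le\Psi^{O(1)}$, a large enough constant $c$ makes all these calls succeed with probability at least $1-\delta/2$. On these events, Proposition 4.5 and Lemma 3.6 show that $\pi_J$ is $\epsilon$-optimal.

By (4), the number of evaluations is $\tilde O(\sqrt m\,k)=\tilde O(m^{3/4}n^{1/4})$, and the number of operations is $\tilde O(\sqrt m\,kN)$. Only the current policy and reward vector are kept between outer iterations. $\square$

### 4.4 Average reward

Because the horizon is cheap, the usual reduction from average to discounted reward costs only logarithmic factors.

**Corollary 4.6.** *Suppose that the average-reward optimality equations*

$$\phi+h_s=\max_a\{r_{sa}+\langle P_{sa},h\rangle\}\qquad\text{for all }s$$

*have a solution $\phi\in\mathbb R$, $h\in\mathbb R^n$ with $\max h-\min h\le D$, where $D$ is known. With probability at least $1-\delta$, one can find a policy whose average reward is at least $\phi-\epsilon$ from every state, using $Nm^{3/4}n^{1/4}\log^{O(1)}\big(N(D+1)/(\epsilon\delta)\big)$ operations.*

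*Proof.* Let $1-\lambda=\epsilon/(D+1)$. A policy $\pi'$ that attains the maxima has discounted value

$$V^{\pi'}=\frac{\phi}{1-\lambda}\mathbf 1+h-(1-\lambda)(I-\lambda P_{\pi'})^{-1}P_{\pi'}h.$$

The matrix $(1-\lambda)(I-\lambda P_{\pi'})^{-1}P_{\pi'}$ is stochastic, so $V^*_s\ge\phi/(1-\lambda)-D$ for all $s$.

Use Theorem 4.1 to find a $1/2$-optimal policy $\pi$, and let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The vector of average rewards of $\pi$ is

$$P_\pi^\infty(I-\lambda P_\pi)V^\pi=(1-\lambda)P_\pi^\infty V^\pi.$$

Its entries are at least $\phi-(1-\lambda)(D+1/2)\ge\phi-\epsilon$. $\square$

## 5 Conclusion

Policy evaluation turns the Newton systems of an MDP into least-squares problems whose singular values decay like $1/j$, with bounds that do not involve the discount factor. This gives a method based on CBA$^+$ with logarithmic dependence on the horizon, and a randomized algorithm that solves sparse MDPs in $\tilde O(n^2)$ operations. Our results are worst-case guarantees, and we have not tested the algorithms numerically.

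Three questions remain open. The first is whether a weighted barrier can give $\tilde O(Nn)$ operations for any number of actions. The second is whether sparse MDPs can be solved in subquadratic time; by Remark 3.4, this cannot come from a faster decay in Theorem 3.2. The third is whether a similar bound holds for robust MDPs, where the adversary's transitions change with the policy and our argument does not apply.

## A Proofs of Lemma 2.1 and Lemma 3.1

*Proof of Lemma 2.1.* Let $p_i=(\langle f_i,x_i\rangle,-f_i)$. The choice of $x_i$ gives $\langle u_{i-1},p_i\rangle=0$. Projection onto a closed convex cone does not increase the norm. Hence

$$\|u_T\|^2\le\sum_i\|p_i\|^2\le2\sum_i\|f_i\|^2.$$

By Moreau's decomposition, $u_{i-1}+p_i-u_i$ lies in the polar cone of $\mathcal C$. Since $(1,x)\in\mathcal C$,

$$\langle f_i,x_i-x\rangle=\langle p_i,(1,x)\rangle\le\langle u_i-u_{i-1},(1,x)\rangle.$$

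The sum over $i$ is at most $\sqrt2\,\|u_T\|$. $\square$

*Proof of Lemma 3.1.* By definition, $E^\top R=I$.

1. The matrix $\bar E=EW^{-1}$ has orthonormal columns and satisfies $\bar E^\top Z=I$. Thus $\|x\|=\|\bar E^\top Zx\|\le\|Zx\|$ for all $x$. Also $G=I-Z\bar E^\top$, which gives the bound on $\|G\|$.

2. The matrices $B$, $R$ and $Z$ have the same range, namely $\mathcal T^\perp$. We have $GR=R-RE^\top R=0$. So $G$ vanishes on $\mathcal T^\perp$ and $G^\top$ maps into $\mathcal T$. Finally, $G^\top=I-ER^\top$ fixes $\ker R^\top=\mathcal T$ pointwise and satisfies $G^\top E=0$.

3. We have $(E-\lambda P)^\top(\mu\circ\xi)=B^\top\xi=0$. Hence $\mu\circ(\mathbf 1+\xi)$ is a positive element of $\mathcal M$. Its policy is obtained by normalizing at each state, which gives $\pi\oplus\xi$. $\square$

## B Proof of Lemma 3.6

For a pair $(\pi,\rho)$, let $v$ attain the minimum in (3) and put $y=\rho-(E-\lambda P)v$. Then $\mu\circ y=\xi^*-\mathbf 1$.

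*Step 1: an accurate step recenters.* Suppose that $\|\xi^*\|\le1/4$ and that $\pi'$ is an accurate step. Write $\mu'=\mu\circ(\mathbf 1+\xi)$. Then

$$\mathbf 1+\mu'\circ y=\xi^*\circ\xi^*+(\xi-\xi^*)\circ(\xi^*-\mathbf 1).$$

Using the same $v$ in (3) for $\pi'$, we get

$$\nu(\pi',\rho)\le\tfrac1{16}+\tfrac1{20}\cdot\tfrac54=\tfrac18.$$

*Step 2: changing the reward.* We have

$$\mathbf 1+(1\pm\alpha)\mu'\circ\rho=(1\pm\alpha)(\mathbf 1+\mu'\circ\rho)\mp\alpha\mathbf 1.$$

Projecting onto the subspace $\mathcal T$ of $\pi'$ gives

$$\nu(\pi',(1\pm\alpha)\rho)\le\frac{1+\alpha}{8}+\alpha\sqrt m<\frac14.$$

At the switch to $r/20$, the reward vector changes by at most $1/10$ in sup norm. Since $\|\mu'\|\le1$, the value of $\nu$ after the switch is at most $1/8+1/10<1/4$. By induction, $\nu(\pi_j,\rho_j)\le1/4$ for all $j\le J$.

*Step 3: the last policy.* Take $(\pi,\rho)=(\pi_J,tr)$. The entries of $\mu\circ y=\xi^*-\mathbf 1$ lie in $[-2,0]$, so $y\le0$. Let $\mu^{\mathrm{opt}}\in\mathcal M$ be the occupancy measure of an optimal policy. Then

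$$t\langle r,\mu^{\mathrm{opt}}-\mu\rangle=\langle y,\mu^{\mathrm{opt}}-\mu\rangle\le-\langle y,\mu\rangle\le2m.$$

By (2) and $V^*\ge V^\pi$, this gives $\|V^*-V^\pi\|_\infty\le2mn/((1-\lambda)t)\le\epsilon$. $\square$

## C Proofs for Section 4

### C.1 Proof of Proposition 4.3

Let $Y=Z(H+k^2I)^{-1/2}$, so that $\|Y\|\le1$. By (5) and $mn\le k^4$,

$$\|Y\|_F^2=\sum_j\frac{\sigma_j(Z)^2}{\sigma_j(Z)^2+k^2}\le k+\frac{3mn}{k^3}\le4k.$$

Let $Y'$ be the matrix obtained from $Y$ after the padding, the random signs and the Walsh–Hadamard transform. Let $Y_s$ be column $s$ of $Y$. By Hoeffding's inequality, a given entry in column $s$ of $Y'$ has square larger than $2\beta\|Y_s\|^2/m'$ with probability at most $2e^{-\beta}$. By a union bound, with probability at least $1-\delta'/2$, every row $y^\top$ of $Y'$ satisfies $m'\|y\|^2\le b$, where $b=8k\beta$.

Fix signs for which this holds. The matrix $Y^\top S^\top SY$ is an average of $\ell$ independent copies of $X=m'yy^\top$, where $y^\top$ is a uniformly chosen row of $Y'$. We have

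$$0\preceq X\preceq bI,\qquad \mathbb E[X]=Y^\top Y\preceq I,\qquad \mathbb E[X^2]\preceq bI.$$

The matrix Bernstein inequality [Tro12] gives

$$\Pr\Big[\|Y^\top S^\top SY-Y^\top Y\|>\tfrac12\Big]\le2n\exp\Big(-\frac{\ell/8}{b+b/6}\Big)\le2ne^{-\beta}\le\frac{\delta'}2.$$

Outside the two bad events,

$$\tfrac12(H+k^2I)\preceq M\preceq\tfrac32(H+k^2I).$$

Since $H\succeq I$ and $k\ge1$, the proposition follows. $\square$

### C.2 Proof of Proposition 4.4

*The procedure and its cost.* We use Theorem 4.2 with accuracy $\eta=\Psi^{-c_1}$ and failure probability $\delta'=\Psi^{-c_2}$, for large constants $c_1$ and $c_2$.

1. Approximate $d$, and from it $\mu$ and $g$.
2. Draw $S$ with $\ell=\lceil80k\beta^2\rceil=\tilde O(k)$.
3. Compute the matrix $C$ in (9) column by column, and invert it.
4. Run $O(k\log\Psi)$ iterations of (10), and return the computed value of $g-Zx_i$.

Step 3 uses $2\ell$ evaluations and $\tilde O(\ell N+\ell^3)$ operations. Each iteration in Step 4 uses four evaluations and $\tilde O(N+\ell^2)$ operations. Since $\ell^2=\tilde O(N)$, the claimed bounds on operations and memory follow.

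For $c_2$ large enough, with probability at least $1-\Psi^{-c}$ all evaluations succeed and the conclusion of Proposition 4.3 holds. We work on this event. In what follows, the exponents in $\Psi^{O(1)}$ do not depend on $c_1$.

*The error of one iteration.* Write

$$Z=\operatorname{diag}(\mu)\,(E-\lambda P)\,(I-\lambda P_\pi)^{-1}\operatorname{diag}(d)^{-1}\,W.$$

By (2) and $\|(I-\lambda P_\pi)^{-1}\|\le\sqrt n/(1-\lambda)$, each factor has norm at most $\Psi^{O(1)}$. Again by (2), using the approximation of $d$ perturbs the diagonal factors by at most $\Psi^{O(1)}\eta$. So the product of $Z$ or $Z^\top$ with a vector $x$ is computed with error at most $\Psi^{O(1)}\eta\|x\|$.

Since $\|S\|\le\sqrt{2m}$, the matrix $C$ is computed with error at most $\Psi^{O(1)}\eta$. Since $C\succeq I$, the same holds for its inverse. The vector $g$ has norm at most $\Psi^{O(1)}$ and is computed with error at most $\Psi^{O(1)}\eta$. We also have

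$$\|x^*\|\le\|Zx^*\|\le\|g\|,\qquad I\preceq M\preceq\Psi^{O(1)}I.$$

Let $\|x\|_M^2=x^\top Mx$, and let $y_i=x_i-x^*$ be the error of the computed iterate. The estimates above show that the computed iterates satisfy (10) up to an additive term $\zeta_i$ with

$$\|\zeta_i\|_M\le\Psi^{O(1)}\eta\,(1+\|y_i\|_M). \tag{12}$$

*Propagation of errors.* The matrix $M^{-1}H$ is self-adjoint for the inner product defined by $M$. By Proposition 4.3, its spectrum lies in $[1/(4k^2),4]$. Our constants satisfy

$$\frac{\tau}{4k^2}=(1-\gamma)^2,\qquad 4\tau=(1+\gamma)^2.$$

Hence the matrix

$$X=\frac{(1+\gamma^2)I-\tau M^{-1}H}{2\gamma}$$

is self-adjoint for the same inner product and has its spectrum in $[-1,1]$. By (8) and (10),

$$y_{i+1}=2\gamma Xy_i-\gamma^2y_{i-1}+\zeta_i,\qquad y_0=y_{-1}=-x^*.$$

Let $U_i$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. By induction,

$$y_i=\big(\gamma^iU_i(X)-\gamma^{i+1}U_{i-1}(X)\big)y_0+\sum_{j=0}^{i-1}\gamma^{i-1-j}U_{i-1-j}(X)\zeta_j.$$

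Since $|U_i|\le i+1$ on $[-1,1]$,

$$\|y_i\|_M\le(2i+1)\gamma^i\|x^*\|_M+(1-\gamma)^{-2}\max_{j<i}\|\zeta_j\|_M. \tag{13}$$

Recall that $1-\gamma=2/(4k+1)$. The first term in (13) is therefore bounded, uniformly in $i$, by some $b_0\le\Psi^{O(1)}$.

Suppose that $\|y_j\|_M\le b_0+1$ for all $j<i$. By (12), the second term in (13) is at most $\Psi^{O(1)}\eta$, which is at most one when $c_1$ is large. Thus $\|y_i\|_M\le b_0+1$. By induction, the second term is at most $\Psi^{O(1)}\eta$ for every $i$.

After $O(k\log\Psi)$ iterations, the first term is at most $\eta$. By (8), the returned vector is then within $\Psi^{O(1)}\eta$ of $\xi^*$. For $c_1$ large enough, this gives (11). $\square$
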